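# Event Weights and the Cost of a Blind Search for Periodicity in Photon Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully coherent blind search for a gamma-ray pulsar examines $M$ timing solutions, and $M$ is often far too large. We study how much of this cost can be avoided, in a Poisson model with known event weights $w_j$ and a nondegenerate phase that is linear in a fixed number of unknown parameters. We construct a randomized search whose cost is governed by the $p$th moments of the weights.

Let $\eta$ be the pulsed fraction. Suppose that there are $M^{o(1)}$ photons, that the amplitudes $\eta w_j$ tend uniformly to zero, and that $E\sum_j(\eta w_j)^p$ is of order $\log M$ for some $2<p\le4$. Then the source can be detected in expected time $M^{2/p+o(1)}$. The exponent $2/p$ is optimal among banks of statistics that are sums over tuples of $O(\log M)$ photons and are judged by signal to noise ratio. Banks built from pairs, as in semicoherent searches, need $M^{1-o(1)}$ statistics.

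For a fixed source with a known Lipschitz light curve and any $0<\eta<1$, the search attains the exact information-theoretic detection threshold in time $M^{1-\delta+o(1)}$ with $\delta>0$. As $\eta\to0$, our $\delta$ is asymptotically the best possible in the same class of banks. The lower bounds on cost do not extend to arbitrary algorithms.

## 1 Introduction

Photons arrive at times $t_j$, rescaled to lie in $[0,1]$, and each carries a mark $z_j$, such as its energy and incidence angle. We want to decide whether some of them come from a pulsar whose frequency, spin-down and other timing parameters are unknown.

For a known timing solution, Bickel, Kleijn and Rice (2007) showed that each photon should be weighted by the probability that it came from the source. Power then depends on the second moment of the weights. In a blind search their statistic must be computed for each of $M$ distinguishable solutions, and computation becomes the limit. For an isolated millisecond pulsar seen by Fermi, Gazith et al. (2025) consider hundreds of photons of appreciable weight and $M$ near $10^{28}$. The usual remedy is a semicoherent search, which gives up sensitivity.

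This raises two questions. How faint a source can be detected at a given cost? Must any sensitivity be lost in order to reduce the cost by a power of $M$?

We take the events to form a Poisson process with intensity
$$
N\,c(t)f(z)\,[1+g_\vartheta(t,z)],\qquad g_\vartheta(t,z)=\eta\,w(z)\,\gamma(a\cdot u(t)+\tau). \tag{1}
$$
Here $c$ is the exposure, normalized to be a probability density. The mark density $f=(1-\theta)f_B+\theta f_S$ mixes background and source, and $w=\theta f_S/f$ is the event weight. The pulsed fraction is $\eta\in[0,1]$. The null hypothesis $H$ is $\eta=0$, and $\Lambda$ denotes the intensity measure under $H$.

The function $u:[0,1]\to[0,1]^d$ is known. For frequency and drift, $u(t)=(t,t^2)$. The unknown parameter $\vartheta=(a,\tau)$ lies in
$$
\Theta=\prod_{k=1}^d[a_k^0,a_k^0+M_k]\times[0,1],\qquad M_k\ge1,\qquad M=\prod_kM_k .
$$
Write $e(x)=e^{2\pi ix}$ and $\psi(a)=\int c(t)e(a\cdot u(t))\,dt$. We make three assumptions throughout.

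**(A1)** The light curve $\gamma(x)=\sum_{m\ne0}\gamma_me(mx)$ is real and at least $-1$. Also $\gamma_1\ne0$ and $\|\gamma\|=\sum|\gamma_m|<\infty$.

**(A2)** For some integer $\ell$, the sum of $\ell$ independent copies of $u(t)$, with $t\sim c$, has a bounded density.

**(A3)** $|\psi(ma)|\le|\gamma_1|/(4\|\gamma\|)$ for every integer $m\neq0$ and every $a$ in the search box.

For bounded $c$, (A2) holds with $\ell=1$ when $u(t)=t$. It holds with $\ell=d^2+1$ when $u(t)=(t,\dots,t^d)$, by comparison with constant $c$ and van der Corput's lemma (Stein, 1993, Ch. VIII). By (A2) and the Riemann–Lebesgue lemma, (A3) holds once the box is far enough from the origin.

The letter $C$ denotes constants that depend only on $c$, $u$ and $\gamma$, and we suppose $M\ge C$. Time is counted in operations on real numbers and on integers of $O(\log M)$ bits. Evaluating an elementary function, $u$, $w$ or $\gamma$ is one operation, as is drawing a random number or a simulated event. The null model and the weights are known, and the tuning constants of the search are fixed from them in advance.

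The results are expressed through the moments $W_p=E_H\sum_jw(z_j)^p$ and the function
$$
S(\eta)=\inf_{p\ge2}\Big\{\Big(1-\frac2p\Big)\log M+\frac2p\,\eta^pW_p\Big\}. \tag{2}
$$
We show that a search can be done in time $Me^{-S(\eta/C)}+M^{1/2}$, up to a fixed power of $\max(N,\log M)$. We prove a corresponding lower bound, also in terms of $S$, for banks of sums over tuples of $O(\log M)$ photons judged by signal to noise ratio.

Section 2 constructs the search and relates it to earlier work. Section 3 states the results on power and cost, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Product statistic

We first arrange the timing solutions into a cyclic group. Fix an integer $q>\ell$ with $q\ge16\pi d\|\gamma\|/|\gamma_1|$. Let $P_k$ be the least power of the $k$th prime that is at least $q^2M_k$, and let $P=\prod P_k$. Thus $M\le P\le CM$. Define
$$
x_k(t)=\lfloor P_ku_k(t)/q\rfloor,\qquad x(t)=\sum_kx_k(t)\,P/P_k\in\mathbb Z_P .
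$$
An index $n\in\mathbb Z_P$ stands for the solution with coordinates $a_k^0+(n\bmod P_k)/q$. The *true index* $n_0$ is defined by $n_0\equiv\lfloor q(a_k-a_k^0)\rfloor \pmod{P_k}$ for each $k$. Its solution is within $1/q$ of $a$ in every coordinate.

Choose $r$ disjoint sets of marks, called groups. An independent uniform variable may be appended to each mark, so that ties can be split. For group $i$, let $N_i$ be the expected number of photons under $H$ and $\omega_i$ the expected sum of their weights. Put
$$
s_i=\eta^2\omega_i^2/N_i,\qquad C_0=3+\|\gamma\|.
$$

For each group we form a list of entries, each with a location in $\mathbb Z_P$ and a complex coefficient.

- Each photon of the group has location $x(t_j)$ and coefficient $e(-a^0\cdot u(t_j))$.
- Each event of the group in an independent simulation of the null process is entered in the same way, with the opposite sign. This removes the unpulsed mean.
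- One padding entry has location $0$ and coefficient $\sqrt{N_i}\,e(\chi_i)$, with $\chi_i$ independent and uniform on $[0,1]$. This keeps the factors below from being too small too often.

Let $A_i(n)$ be the sum over list $i$ of the coefficient times $e(-n\cdot\text{location}/P)$. The product statistic is
$$
X(n)=\prod_{i=1}^rA_i(n)=\sum_{x\in\mathbb Z_P}\xi(x)\,e(-nx/P). \tag{3}
$$
Here $\xi(x)$ is the sum of the products of coefficients over all tuples, one entry from each list, whose locations add to $x$.

The motivation is that $|X(n_0)|^2$ should exceed a typical value by a factor of roughly $\prod s_i$. About that many indices can then share one bin without hiding the source. To form the bins, take an integer $B\le P$, a unit $\alpha$ of $\mathbb Z_P$ and an offset $v\in\mathbb Z_P$. For $0\le j<2B$, Fourier inversion gives
$$
Y_{\alpha,v}(j):=\frac PB\sum_{k=0}^{B-1}\xi(v+\alpha k)\,e\Big(-\frac{jk}{2B}\Big)
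=\sum_nX(n)\,e\Big(\frac{nv}P\Big)\,\Delta\Big(\frac{n\alpha}P-\frac j{2B}\Big), \tag{4}
$$
where $\Delta(y)=B^{-1}\sum_{k<B}e(ky)$. The bin of $n$ is $j_\alpha(n)$, the nearest integer to $2Bn\alpha/P$, taken modulo $2B$.

Only the tuples whose sum falls on the progression $v+\alpha k$ are needed. To find them, split the groups into two sets and enumerate the partial tuples of each. Multiply their locations by $\alpha^{-1}$ and sort. The partners of any partial tuple then fill a cyclic interval of length $B$. One fast Fourier transform gives all the $Y_{\alpha,v}(j)$.

With $b_0=\lceil\log_2P\rceil$ and a threshold $h$, the search has three steps.

1. Draw $\alpha$ and $v$ uniformly. Compute $Y_{\alpha,v}$ and $Y_{\alpha,v+2^b}$ for $0\le b\le b_0$.
2. For each $j$, regard the argument of $Y_{\alpha,v+2^b}(j)/Y_{\alpha,v}(j)$, in cycles, as an estimate of $2^bn/P$ modulo 1. Decode one candidate $n$ from these estimates, as described in Section 6.2.
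3. Repeat $2b_0$ times: draw a fresh pair $(\alpha,v)$ and discard every candidate with $|Y_{\alpha,v}(j_\alpha(n))|<h/2$.

Weighted tests were applied to Fermi data by Kerr (2011). Semicoherent photon searches use sums over pairs (Atwood et al., 2006; Pletsch and Clark, 2014). Hierarchical and pruned searches were developed by Meinshausen et al. (2009), Smith (2016), and Kumar and Zackay (2026).

The closest work in astronomy is the lattice method of Gazith et al. (2025); see also Pook-Kolb et al. (2026). For an infinitely narrow pulse, Gazith et al. give heuristic costs of $M^{0.44}$ when the weights are $0.7$ and $M^{0.81}$ when they are $0.5$. The bounds below are proved, and they allow arbitrarily small weights.

The ingredients of our search come from computer science. Combining samples by sorting and then applying a short Fourier transform is due to Bleichenbacher (2000) and Chose et al. (2002), and is related to Blum et al. (2003). It also underlies the dual attacks on codes of Carrier et al. (2022), whose distributional assumptions are examined by Meyer-Hilfiger and Tillich (2023). Amplifying a correlation by products and then pooling candidates appears in Valiant (2015). The random binning (4) and the decoding step are from sparse Fourier algorithms (Gilbert et al., 2005; Hassanieh et al., 2012). Our lower bound adapts the low-degree likelihood ratio calculation (see Kunisky et al., 2019).

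What is added here is the dependence (2) of cost on the weights, the matching lower bound, and an analysis of the photon model that remains valid at the detection threshold. No independence between overlapping tuples is assumed.

## 3 Power and cost

Put $\varepsilon=1/\log M$. For constants $C_1,C_2$ fixed in the Appendix, take
$$
h=\varepsilon^2C_1^{-r}\prod_i(\eta\omega_i),\qquad
B=\Big\lceil C_2^r(\log M)^7\,\frac{M}{\prod_is_i}\Big\rceil. \tag{5}
$$

**Proposition 1.** *Suppose that $N^\ell\le M$, $r\ge1$, $N_i\ge1$, $\prod_i(C_0N_i)\le M$ and $B\le P$. Let $\Pi$ be the larger of the products of $C_0N_i$ over the two sets of groups.*

*For every true pulsed fraction in $[0,1]$, the search returns at most $2B$ indices in expected time at most $C(\log M)^2(B+\Pi+N)$. With probability at least $1-C\varepsilon$, every returned index has $|X(n)|>h/4$. If the true pulsed fraction is at least $\eta$, then $n_0$ is returned with probability at least $1-C\varepsilon$.*

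So each group divides $B$ by $s_i/C_2$, as long as the product of the group sizes stays below $M$. Choosing the groups as successive cuts in $w$ gives the general upper bound. Let $R=\max(N,\log M)$.

**Theorem 1.** *Given $\eta\in(0,1]$, there is a randomized search with expected time at most*
$$
R^C\big(Me^{-S(\eta/C)}+M^{1/2}\big).
$$
*It returns at most $R^CMe^{-S(\eta/C)}$ indices. For every $\vartheta\in\Theta$ and every true pulsed fraction at least $\eta$, they include $n_0$ with probability at least $1-C/\log M$.*

*If also $\eta^2W_2\ge C\log M$, there is a test with the same time bound whose two error probabilities are at most $C/\log M$.*

We next define the class of methods to which the lower bound applies. A *statistic of order $r$* is a sum
$$
U=\sum_{|J|=r}F\big((t_j,z_j)_{j\in J}\big)
$$
over sets of $r$ events, where $F$ is any bounded, real, symmetric function. Simulated events may be included, as events of weight zero. The *length* of $U$ is the expected number of nonzero terms under $H$.

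Following Bickel, Kleijn and Rice, we judge a statistic by its signal to noise ratio. We say that $U$ *covers* $\vartheta$ if
$$
|E_\vartheta U-E_HU|\ge\sigma_H(U)>0,
$$
where $\sigma_H$ is the standard deviation under $H$.

A *bank* is a finite set of statistics, and its order is the largest of their orders. Its *size* is the larger of the number of statistics and their greatest length. Thus a term shared by many statistics, as in a Fourier transform, is charged only once, and finding the nonzero terms is free. With diagonal terms omitted, the weighted score statistic and the semicoherent and time-differencing statistics all have order two.

**Theorem 2.** *Let $s=\max(1,\eta^2W_2)$.*

*(a) Suppose that a bank of order at most $k$ covers at least half of $\Theta$, by volume. Then, for every $D\ge1$, its size is at least*
$$
\frac MC\,\min\Big\{s^{-2\ell},\ \exp\Big[-\Big(1+\frac{2k}{D\log M}\Big)S(CD\eta)\Big]\Big\}. \tag{6}
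$$
*Whatever the lengths, the bank contains at least $M/(Cs^{\max(k,2\ell)})$ statistics.*

*(b) If $R^CMe^{-S(\eta/C)}<M$, some bank of order at most $\log M$ and size at most $R^CMe^{-S(\eta/C)}$ covers at least half of $\Theta$.*

When the individual amplitudes are small, the constants multiplying $\eta$ do not affect the exponent.

**Theorem 3.** *Fix $p>2$ and $A\ge1$. Let $M\to\infty$ with $N=M^{o(1)}$, $\eta\sup w\to0$ and $\eta^pW_p\asymp\log M$.*

*(a) There is a test whose error probabilities tend to zero and whose expected time is at most $M^{\max(2/p,\,1/2)+o(1)}$.*

*(b) The least size of a bank of order at most $A\log M$ that covers half of $\Theta$ is $M^{2/p+o(1)}$.*

*(c) A bank of bounded order that covers half of $\Theta$ contains at least $M^{1-o(1)}$ statistics.*

Finally we consider a source at the limit of detectability. With $W=w(z)$ and $z\sim f$, the information per photon is
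$$
I=E\int_0^1(1+\eta W\gamma(x))\log(1+\eta W\gamma(x))\,dx .
$$

**Theorem 4.** *Fix a Lipschitz light curve $\gamma$, a law for $W$ with $EW>0$, a pulsed fraction $0<\eta<1$, and $\kappa>0$, all known. Let $M\to\infty$ with $N=\kappa\log M/I$, and let the distance of the search box from the origin tend to infinity.*

*(a) If $\kappa<1$, then for every test, whatever its cost, the false alarm probability plus the average miss probability is at least $1-o(1)$.*

*(b) If $\kappa>1$, there is a test whose error probabilities tend to zero uniformly in $\vartheta$ and whose expected time is at most $M^{1-\delta+o(1)}$. The exponent $\delta=\min\{1/2,\,S(\eta/C)/\log M\}$ is positive and does not depend on $M$.*

*(c) As $\eta\to0$,*
$$
\delta\sim\frac{\log\log(1/\eta)}{2\log(1/\eta)}. \tag{7}
$$
*Given $A\ge1$ and $\varepsilon'>0$, if $\eta$ is small enough and then $M$ is large enough, every bank of order at most $A\log M$ that covers half of $\Theta$ has size at least $M^{1-(1+\varepsilon')\delta}$.*

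Part (a) follows from a standard second moment argument and serves to identify the threshold. Part (b) answers the second question of the Introduction: a power of $M$ can be saved without raising the required exposure to first order.

## 4 Examples

### 4.1 Polynomially many timing solutions

Theorem 1 ignores fixed powers of $N$, but Proposition 1 loses only logarithms. Suppose that all the weights are equal, with $\eta w=N^{-1/p}$ and $2<p\le4$. Let $M=N^r$ for a fixed even integer $r\ge2\ell$. Then $s=N^{1-2/p}$.

Take $r$ groups with $N_i=N/(C_0r)$. Then $\Pi\le M^{1/2}$, and the expected time is $M^{2/p}(\log M)^{O(1)}$. Reject $H$ if any index is returned. By Proposition 1, the power tends to one.

Under $H$, Bernstein's inequality (Section 6.3) gives $\max_{i,n}|A_i(n)|\le\sqrt N\log M$ with probability tending to one. Since $h^{1/r}\ge\sqrt{sN}/(\log M)^{O(1)}$, no index then has $|X(n)|>h/4$. So the false alarm probability tends to zero.

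Since $\eta^pW_p=1$, (6) with $D=1$ shows that any bank of bounded order covering half of $\Theta$ has size at least a constant times $M^{2/p}$. A bank of order two needs at least a constant times $M/s^{2\ell}$ statistics.

For example, consider a frequency search with $M=N^4$ and $\eta w=N^{-1/4}$. The product statistic detects the source in time $N^2(\log N)^{O(1)}$. Every bank built from pairs needs at least of order $N^3$ statistics.

### 4.2 Weight function

In terms of the source and background densities,
$$
W_p=N\theta^p\mathcal E_p,\qquad\mathcal E_p=\int f_S^p\,f^{1-p}\,dz .
$$
The quantity $\mathcal E_2$ is the efficiency of the optimal weights in Bickel, Kleijn and Rice. Under the conditions of Theorem 3, a budget $M^{2/p+o(1)}$ with $2<p\le4$ reaches
$$
\eta\theta\asymp\big(\log M/(N\mathcal E_p)\big)^{1/p}.
$$

Consider a source of rate $\phi$ and a uniform background of rate $b$ per unit area, observed for a time $T$ with a circular Gaussian point spread function of width $\sigma(E)$. For a weak source and a wide aperture, integration over angle gives
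$$
W_p\simeq\frac{T\phi^p}{p}\int f_S(E)^p\,\big[2\pi b\,\sigma(E)^2f_B(E)\big]^{1-p}\,dE .
$$
For constant $\sigma$, the flux at which $\eta^pW_p=\log M$ is proportional to $(b\sigma^2)^{1-1/p}(\log M/T)^{1/p}$. Apart from the factor involving $\log M$, it scales as $\sigma T^{-1/2}$ at $p=2$ and as $\sigma^{3/2}T^{-1/4}$ at $p=4$. A smaller budget therefore makes angular resolution more valuable and exposure less so.

## 5 Conclusion and Discussion

The weights that determine power for a known timing solution also govern the cost of the blind search constructed here, through moments higher than the second. In the regime of Theorem 3, a budget $M^{2/p}$ corresponds to the $p$th moment. In the regime of Theorem 4, full sensitivity can be had for less than $M$ by a power of $M$, however faint the source. In both regimes, a bank achieves such a saving only if its order is unbounded.

Theorem 2 concerns fixed banks and the signal to noise criterion. It does not cover lattice reduction or adaptive searches, and size need not bound the cost of a statistic evaluated in factored form. For $p>4$, banks of size $M^{2/p+o(1)}$ exist, but we do not know how to find their terms that quickly.

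The results are asymptotic, and we have not implemented the search. Its memory is comparable to its running time. The factors $R^C$ have not been optimized and could outweigh the saving for present data. Timing noise and nonlinear orbital parameters lie outside the model.

## 6 Appendix

### 6.1 Moments of the product

Let $\eta'$ be the true pulsed fraction. The $A_i$ are independent, because the groups are disjoint. The simulated events cancel the unpulsed mean, so
$$
EA_i(n)=\eta'\omega_i\|\gamma\|\beta(n),\qquad
\beta(n)=\frac1{\|\gamma\|}\int c(t)\,\gamma(a\cdot u(t)+\tau)\,e\Big(-a^0\cdot u(t)-\frac{nx(t)}P\Big)dt .
$$
The variance of $A_i(n)$ and the expected number of entries in list $i$ are both at most $C_0N_i$.

**Lemma 1.** *We have $|\beta|\le1$, $\ \|\gamma\||\beta(n_0)|\ge|\gamma_1|/2$, and $\sum_n|\beta(n)|^{2\ell}\le C$.*

*Proof.* The first bound is immediate.

Let $m_k=\lfloor q(a_k-a^0_k)\rfloor$. Then $n_0x(t)/P\equiv\sum_km_kx_k(t)/P_k$ modulo 1. Since $m_k/P_k\le1/q$, this sum is within $2d/q$ of $(a-a^0)\cdot u(t)$. Hence $\|\gamma\|\beta(n_0)$ is within $4\pi d\|\gamma\|/q\le|\gamma_1|/4$ of
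$$
\sum_m\gamma_me(m\tau)\,\psi((m-1)a).
$$
By (A3), this has modulus at least $3|\gamma_1|/4$.

Let $t_1,\dots,t_\ell$ be independent with density $c$, and let $\pi_\ell$ be the law of $\sum_ix(t_i)$ in $\mathbb Z_P$. Since $q>\ell$, this sum determines each integer $\sum_ix_k(t_i)$. It therefore confines $\sum_iu_k(t_i)$ to an interval of length $\ell q/P_k$. By (A2), $\max\pi_\ell\le C/P$.

Now $\beta^\ell$ is the Fourier transform of a function bounded in modulus by $\pi_\ell$. Parseval's identity gives $\sum|\beta|^{2\ell}\le P\sum\pi_\ell^2\le C$. ∎

**Lemma 2.** *Under the conditions of Proposition 1, there is a constant $C_3$ such that*
$$
E\sum_n|X(n)|^2\le V:=C_3^rM\prod_iN_i .
$$

*Proof.* Since $\omega_i\le N_i$, we have $E|A_i(n)|^2\le CN_i(1+N_i|\beta(n)|^2)$. Therefore
$$
E\sum_n|X(n)|^2\le C^r\prod_iN_i\sum_{J\subseteq\{1,\dots,r\}}\Big(\prod_{i\in J}N_i\Big)\sum_n|\beta(n)|^{2|J|}.
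$$
If $|J|\ge\ell$, the term for $J$ is at most $CM$ by Lemma 1. If $|J|=j<\ell$, Hölder's inequality bounds it by $CN^jP^{1-j/\ell}\le CP$. There are $2^r$ terms. ∎

**Lemma 3.** *If $C_1$ is large enough and $\eta'\ge\eta$, then $\Pr(|X(n_0)|<h)\le\varepsilon$.*

*Proof.* Write $A_i(n_0)=A'+\sqrt{N_i}\,e(\chi_i)$ and $\mu=EA'$. By plane geometry,
$$
|A_i(n_0)|\ge\max(|A'|,\sqrt{N_i})\,|\sin(2\pi\chi_i-\arg A')| .
$$
The function $|\sin|^{-1/2}$ is integrable. With $y=|\mu|/\sqrt{N_i}$, Chebyshev's inequality gives $\Pr(|A'|<|\mu|/2)\le4C_0/y^2$. Hence
$$
E\Big(\frac{|\mu|}{|A_i(n_0)|}\Big)^{1/2}\le C\Big(\sqrt2+y^{1/2}\min(1,4C_0/y^2)\Big)\le C .
$$
Lemma 1 gives $|\mu|\ge\eta\omega_i|\gamma_1|/2$. We can thus choose $C_1\ge\max(1,2/|\gamma_1|)$ so that $E(\eta\omega_i/|A_i(n_0)|)^{1/2}\le C_1^{1/2}$. Multiply over $i$ and apply Markov's inequality. ∎

### 6.2 Binning and decoding

Take $C_2=400\cdot2^{d+2}C_3C_1^2$. Then (5) gives
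$$
B\ge400\cdot2^{d+2}\,V/(\varepsilon^3h^2). \tag{8}
$$

**Lemma 4.** *Fix $n$ and any function $X$ on $\mathbb Z_P$ with $\sum|X|^2\le V/\varepsilon$. Define $Y$ by the right side of (4), and let $\Delta_n=\Delta(n\alpha/P-j_\alpha(n)/2B)$. Then $0.9\le|\Delta_n|\le1$. For uniform $(\alpha,v)$,*
$$
\Pr\big(|Y_{\alpha,v}(j_\alpha(n))-X(n)e(nv/P)\Delta_n|>h/20\big)\le\varepsilon^2 .
$$

*Proof.* The argument of $\Delta$ in $\Delta_n$ is within $1/(4B)$ of an integer. So $|\Delta_n|\ge\sin(\pi/4)/(\pi/4)>0.9$.

For $m\ne n$, let $y$ be the distance from $(m-n)\alpha/P$ to the nearest integer. The bound $|\Delta(x)|\le1/(2B\operatorname{dist}(x,\mathbb Z))$ gives
$$
|\Delta(m\alpha/P-j_\alpha(n)/2B)|\le\min(1,1/(By)).
$$
Modulo 1, $(m-n)\alpha/P$ is uniform on the reduced fractions with some denominator $P'>1$ dividing $P$. There are at least $2^{-d}P'$ such fractions, and at most $2xP'$ of them are within $x$ of an integer. Thus $\Pr(y\le x)\le2^{d+1}x$, and integration gives
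$$
E|\Delta(m\alpha/P-j_\alpha(n)/2B)|^2\le2^{d+2}/B. \tag{9}
$$
The terms of (4) are orthogonal as functions of $v$. The mean square error is therefore at most $2^{d+2}V/(\varepsilon B)$, which by (8) is at most $\varepsilon^2h^2/400$. Apply Markov's inequality. ∎

*Proof of Proposition 1.* By Lemma 2, $\sum|X|^2\le V/\varepsilon$ except with probability $\varepsilon$. Condition on lists for which this holds.

An index with $|X(n)|\le h/4$ passes one round of Step 3 with probability at most $\varepsilon^2\le1/2$. The probability that any such index passes all the rounds is at most $P\cdot2^{-2b_0}\le1/P$.

Suppose now that $\eta'\ge\eta$. By Lemma 3 we may also assume $|X(n_0)|\ge h$. Each pair of multiplier and offset used by the search is uniformly distributed. By Lemma 4 and a union bound, all the errors at $n_0$ are at most $h/20$, except with probability $C\varepsilon$.

On that event the relative errors in Step 1 are at most $1/18$. In the bin of $n_0$, Step 2 then has each $2^bn_0/P$ modulo 1 to within $\arcsin(1/18)/\pi<1/50$.

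To decode, start with the estimate for $b=b_0$ and work downward. An estimate for $b+1$ has two halves modulo 1, and they differ by $1/2$. Keep the one closer to the direct estimate for $b$. Each step halves the error, so we obtain $n_0/P$ to within $1/(50P)$, and rounding gives $n_0$. In Step 3 its bin always has modulus at least $0.85h$, so it survives.

As for the time, there are $O(\log M)$ transforms. In each, forming and sorting the partial tuples costs $O(\Pi\log M)$ in expectation. A full tuple falls on the progression with probability $B/P$, so the expected number enumerated is at most $(B/P)\prod(C_0N_i)\le B$. The Fourier transform costs $O(B\log M)$. Forming the lists, decoding and discarding fit within the stated bound. ∎

### 6.3 Choice of groups

*Proof of Theorem 1.* Let $\kappa_0=(eC_0C_2)^{-1/2}$. Letting $p\to\infty$ in (2) shows that $S(\kappa_0\eta)\le\log M$. If $N^\ell>M$, we may therefore return all of $\mathbb Z_P$. Assume $N^\ell\le M$.

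Order the marks by decreasing weight, splitting ties at random. Index them by $x\in[0,C_0N]$, so that an interval of length $l$ holds $l/C_0$ photons in expectation under $H$. Put $\varphi(x)=\kappa_0\eta w(x)$, a nonincreasing function bounded by $\kappa_0<1$. Define
$$
\Phi(p)=\int\varphi^p=C_0(\kappa_0\eta)^pW_p,\qquad\mathcal H(p)=\int\varphi^p\log\varphi^{-p}.
$$
The function $\mathcal H$ is continuous and tends to zero as $p\to\infty$. If $\mathcal H(2)\le\log M$, take $p=2$. Otherwise choose $p$ with $\mathcal H(p)=\log M$. In both cases
$$
\mathcal H\le\log M,\qquad(1-2/p)\mathcal H=(1-2/p)\log M. \tag{10}
$$

By Jensen's inequality, a set on which $\int\varphi^p=m<2$ contributes at most
$$
m\log(C_0N/m)\le C\log R \tag{11}
$$
to $\mathcal H$. If $\Phi<2$, it follows that $S(\kappa_0\eta)\le C\log R$, and we may again return all of $\mathbb Z_P$.

Otherwise let $r=\lfloor\Phi\rfloor-1$. Starting at zero, mark off consecutive intervals $I_1,\dots,I_{r+1}$, each with $\int_{I_i}\varphi^p=1$. Let $\mathcal H_i$ be the contribution of $I_i$ to $\mathcal H$. The groups are $I_1,\dots,I_r$. Since $|I_i|\ge\kappa_0^{-2}$, we have $N_i=|I_i|/C_0\ge1$.

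Let $y$ be the value of $\varphi^p$ at the boundary between $I_i$ and $I_{i+1}$. Monotonicity gives $|I_i|\le1/y\le e^{\mathcal H_{i+1}}$. Hence
$$
\prod_{i\le r}(C_0N_i)=\prod_{i\le r}|I_i|\le e^{\mathcal H}\le M. \tag{12}
$$

Jensen's inequality for the probability density $\varphi^p$ on $I_i$ gives $\int_{I_i}\varphi\ge e^{(1-1/p)\mathcal H_i}$. Consequently
$$
s_i=\frac{(\int_{I_i}\varphi)^2}{\kappa_0^2C_0|I_i|}\ge eC_2\,\frac{e^{2(1-1/p)\mathcal H_i}}{|I_i|}.
$$
By (11), $\sum_{i\le r}\mathcal H_i\ge\mathcal H-C\log R$. Using (10) and (12),
$$
\prod_is_i\ge(eC_2)^rR^{-C}M^{1-2/p}.
$$
Since $r>\Phi-2$, (5) gives
$$
B\le R^CM^{2/p}e^{-\Phi}+1\le R^CMe^{-S(\kappa_0\eta)}. \tag{13}
$$

If $B>P$, return all of $\mathbb Z_P$. Otherwise, each factor in (12) is at most $C_0N$, so the groups can be split into two sets with $\Pi\le(C_0NM)^{1/2}$. Proposition 1 now proves the assertions about the search.

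For the test, evaluate at each returned index the weighted sum
$$
A^w(n)=\sum_j\pm w(z_j)\,e\big(-a^0\cdot u(t_j)-nx(t_j)/P\big),
$$
with plus signs for photons and minus signs for simulated events. Reject if some $|A^w(n)|$ exceeds $|\gamma_1|\eta W_2/4$. This costs $O(R)$ per index in expectation.

Bernstein's inequality states that a centered sum over a Poisson process, with real terms bounded by 1 and variance at most $\sigma^2$, exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2\sigma^2+2y/3))$. Apply it to the real and imaginary parts, with $\sigma^2=2W_2$. The false alarm probability is at most $4P\exp(-\eta^2W_2/C)$.

Under the alternative, Lemma 1 gives $|EA^w(n_0)|\ge|\gamma_1|\eta W_2/2$, and the variance is at most $C_0W_2$. Chebyshev's inequality completes the proof. ∎

### 6.4 Banks

Define the correlation between two light curves by
$$
\rho(\vartheta,\vartheta')=\|\gamma\|^{-2}\int c(t)\,\gamma(a\cdot u(t)+\tau)\,\gamma(a'\cdot u(t)+\tau')\,dt .
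$$

**Lemma 5.** *We have $|\rho|\le1$, and $\int_\Theta|\rho(\vartheta,\vartheta')|^{2\ell}d\vartheta'\le C$ for every $\vartheta$.*

*Proof.* The first bound is immediate. Let $\nu$ be the image under $u$ of the signed measure $\|\gamma\|^{-1}c(t)\gamma(a\cdot u(t)+\tau)\,dt$. Its $\ell$-fold convolution is dominated by the bounded probability density in (A2). By Plancherel's theorem, $\int_{\mathbb R^d}|\hat\nu|^{2\ell}\le C$. Also
$$
|\rho(\vartheta,\vartheta')|\le\|\gamma\|^{-1}\sum_m|\gamma_m||\hat\nu(ma')|.
$$
Dilation by a nonzero integer does not increase the $L^{2\ell}$ norm, so Minkowski's inequality gives the result. ∎

*Proof of Theorem 2(a).* Let $Z$ be the size of the bank. After a change of sign if necessary, some statistic $U$ satisfies $E_\vartheta U-E_HU\ge\sigma_H>0$ on a set $\mathcal A$ of volume $|\mathcal A|\ge M/(4Z)$.

Let $U$ have order $r\le k$ and kernel $F$. Let $F_i$ be the function of $i$ events given by $\frac1{(r-i)!}\int F\,d\Lambda^{r-i}$. The multivariate Mecke formula (Last and Penrose, 2017, Chs. 4 and 12) gives
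$$
\sigma_H^2=\sum_{i=1}^r\frac{\|F_i\|_2^2}{i!},\qquad
E_\vartheta U-E_HU=\sum_{i=1}^r\frac1{i!}\int F_i\,g_\vartheta^{\otimes i}\,d\Lambda^i. \tag{14}
$$

Put $\bar g(z)=\|\gamma\|\eta w(z)$, so that $|g_\vartheta|\le\bar g$. Define $\zeta$ by $\zeta^{-2}=4Ze^{2k/D}$. Call an $i$-tuple *heavy* if $\prod_{j\le i}(D\bar g(z_j))>\zeta$, and *light* otherwise.

On a light tuple, $|g_\vartheta^{\otimes i}|\le\zeta D^{-i}$. The light tuples therefore contribute at most
$$
\zeta\,(1+1/D)^r\,\frac{\|F\|_1}{r!}\le\zeta e^{k/D}Z^{1/2}\Big(\frac{\|F\|_2^2}{r!}\Big)^{1/2}\le\frac{\sigma_H}2
$$
to the shift in (14). Here we used the Cauchy–Schwarz inequality and the fact that the length of $U$ is $\Lambda^r(F\ne0)/r!$.

The heavy tuples must contribute at least $\sigma_H/2$ for every $\vartheta\in\mathcal A$. Average over $\mathcal A$ and apply Cauchy–Schwarz with (14). Heaviness depends only on the marks, so
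$$
\frac14\le\sum_{i=1}^r\frac{J_i}{i!}\,E|\rho(\vartheta,\vartheta')|^i,\qquad
J_i=\int_{\rm heavy}\prod_{j\le i}\bar g(z_j)^2\,d\Lambda^i, \tag{15}
$$
where $\vartheta$ and $\vartheta'$ are independent and uniform on $\mathcal A$.

By Lemma 5, $E|\rho|^i\le C/|\mathcal A|$ for $i\ge2\ell$, and $E|\rho|^i\le(C/|\mathcal A|)^{i/2\ell}$ for $i<2\ell$. We always have $J_i\le(\|\gamma\|^2s)^i$. On a heavy tuple, $(\prod_jD\bar g(z_j)/\zeta)^{p-2}\ge1$ for every $p\ge2$, so also
$$
J_i\le\zeta^{2-p}\big[(D\|\gamma\|\eta)^pW_p\big]^i.
$$
Use the first bound on $J_i$ for $i<2\ell$ and the second for $i\ge2\ell$. Then
$$
\frac14\le\Big[\exp\big(Cs|\mathcal A|^{-1/2\ell}\big)-1\Big]+\frac C{|\mathcal A|}\,\zeta^{2-p}\exp\big((D\|\gamma\|\eta)^pW_p\big).
$$

If the first term is at least $1/8$, then $|\mathcal A|\le Cs^{2\ell}$, and so $Z\ge M/(Cs^{2\ell})$. Otherwise, for every $p\ge2$,
$$
M\le C(4Z)^{p/2}\,e^{k(p-2)/D}\exp\big((D\|\gamma\|\eta)^pW_p\big).
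$$
Taking logarithms and multiplying by $2/p$ gives
$$
\log Z\ge\log M-\Big(1+\frac{2k}{D\log M}\Big)\Big(1-\frac2p\Big)\log M-\frac2p(D\|\gamma\|\eta)^pW_p-C .
$$
Optimizing over $p$ proves (6).

For the last assertion, let $G$ be the number of statistics and choose $\mathcal A$ with $|\mathcal A|\ge M/(4G)$. Declare every tuple heavy. Then (15) holds without reference to length, and its terms with $i\ge2\ell$ sum to at most $Cs^k/|\mathcal A|$. It follows that $|\mathcal A|\le Cs^{\max(k,2\ell)}$. ∎

*Proof of Theorem 2(b).* With $C$ large, the hypothesis excludes the cases of Section 6.3 in which all of $\mathbb Z_P$ was returned. Use the groups constructed there. By (12), $r\le\log M$.

Omit the padding entries. For fixed $(\alpha,v)$, the real and imaginary parts of the $Y_{\alpha,v}(j)$ are then $4B$ statistics of order $r$, with mean zero under $H$.

Fix $\vartheta$ and draw $(\alpha,v)$ uniformly. The function $E_\vartheta X$ has squared norm at most $V$. By Lemma 1 and the choice of $C_1$, $|E_\vartheta X(n_0)|\ge h$. Lemma 4 gives $|E_\vartheta Y_{\alpha,v}(j_\alpha(n_0))|\ge0.85h$, except with probability $\varepsilon^2$.

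By (8) and (9), the null variance of this bin has average over $(\alpha,v)$ at most
$$
\prod_i(2N_i)\,\big(1+2^{d+2}P/B\big)\le2^{d+3}V/B\le\varepsilon^3h^2/200 .
$$
So the variance is at most $h^2/200$, except with probability $\varepsilon^3$. Hence $\vartheta$ is covered by the real or the imaginary part with probability at least $1-2\varepsilon^2$.

It follows that at least half of $\Theta$ is covered with probability at least $1-4\varepsilon^2$. The expected number of tuples on the progression, under $H$, averages at most $B$ over $v$. It is at most $2B$ with probability at least $1/2$. Some $(\alpha,v)$ has both properties, and (13) bounds the size. ∎

### 6.5 Exponents

*Proof of Theorem 3.* We claim that $S(b\eta)/\log M\to1-2/p$ for every fixed $b>0$. Let $y=\eta\sup w$.

For fixed $p'>p$, we have $\eta^{p'}W_{p'}\le y^{p'-p}\eta^pW_p=o(\log M)$. Letting $p'$ decrease to $p$ gives the upper limit.

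For the lower limit, fix $p_0\in(2,p)$. If $2\le p'\le p_0$, then $\eta^{p'}W_{p'}\ge y^{p_0-p}\eta^pW_p$, which is of larger order than $\log M$. If $p'>p_0$, the first term in (2) is at least $(1-2/p_0)\log M$. Letting $p_0$ increase to $p$ proves the claim.

Both $R$ and $s$ are $M^{o(1)}$, and $\eta^2W_2/\log M\to\infty$. Part (a) follows from Theorem 1. Parts (b) and (c) follow from Theorem 2, with $D$ fixed and arbitrarily large. ∎

*Proof of Theorem 4.* Constants in this proof may depend on the fixed quantities. Let $T_\vartheta=\sum_j\log(1+g_\vartheta(t_j,z_j))$. The likelihood ratio is $L_\vartheta=\exp(T_\vartheta-\int g_\vartheta\,d\Lambda)$.

Since $\psi$ tends to zero at infinity, Weyl's criterion shows that the phase becomes equidistributed, uniformly in $\vartheta$. Hence $\int g_\vartheta\,d\Lambda=o(N)$. Under $\vartheta$, the statistic $T_\vartheta$ has mean $N(I+o(1))$ and variance $O(N)$. Therefore $T_\vartheta/\log M\to\kappa$ in probability, uniformly in $\vartheta$. Put $\kappa'=(1+\kappa)/2$.

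(a) Let $\tilde L$ be the average over $\Theta$ of $L_\vartheta1\{L_\vartheta\le M^{\kappa'}\}$. Then $E_H\tilde L\to1$. We also have
$$
E_HL_\vartheta L_{\vartheta'}=\exp\big(\|\gamma\|^2\eta^2W_2\,\rho(\vartheta,\vartheta')\big).
$$
By Lemma 5, the fraction of pairs with $|\rho|>N^{-2}$ is at most $CN^{4\ell}/M$. For those pairs, the truncated product has expectation at most $M^{\kappa'}$. Thus
$$
E_H\tilde L^2\le e^{O(1/N)}+CN^{4\ell}M^{\kappa'-1}\to1,
$$
so $\tilde L\to1$ in $L^1$. The untruncated average is at least $\tilde L$ and has mean one, so it also tends to 1 in $L^1$. The mixture of alternatives therefore converges to the null in total variation.

(b) Place a grid of mesh $1/N$ on $\Theta$. It has $M^{1+o(1)}$ points. Run the search of Theorem 1. Evaluate $T_\vartheta$ at the grid points whose $a$ is within 2, in each coordinate, of a returned solution. This costs $N^{O(1)}$ per solution. Reject if any value exceeds $\kappa'\log M$.

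Since $E_He^{T_\vartheta}=M^{o(1)}$, Markov's inequality and a union bound over the whole grid give a false alarm probability of at most $M^{1-\kappa'+o(1)}$. Under the alternative, the grid point nearest the truth is examined with probability tending to one. Because $\gamma$ is Lipschitz and $\eta<1$, its statistic differs from $T_\vartheta$ by $O_P(1)$. So the power tends to one.

For any fixed $b>0$,
$$
\frac{S(b\eta)}{\log M}=\inf_{p\ge2}\Big\{1-\frac2p+\frac{2\kappa}{pI}(b\eta)^pEW^p\Big\}. \tag{16}
$$
The expression in braces is continuous and positive, does not involve $M$, and is at least $1/3$ for $p\ge3$. Its infimum is therefore positive.

(c) As $\eta\to0$ we have $I\asymp\eta^2$. Put $\lambda=\log(1/\eta)$ and $x=p-2$. For $0\le x\le1$, the expression in (16) is $x/(2+x)$ plus a term lying between two constant multiples of $e^{-\lambda x}$.

Taking $x=(\log\lambda)/\lambda$ gives the upper bound $(\log\lambda+O(1))/(2\lambda)$. If $x\le(\log\lambda-2\log\log\lambda)/\lambda$, the exponential term is at least a constant times $(\log\lambda)^2/\lambda$. For larger $x$, the first term is at least $(1-o(1))(\log\lambda)/(2\lambda)$.

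So (16) is asymptotic to $(\log\lambda)/(2\lambda)$ for every fixed $b$, which proves (7). Finally, $s=O(\log M)$, so the lower bound on size follows from (6) with $D$ a sufficiently large multiple of $A/\min(1,\varepsilon')$. ∎
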